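# Quantizing Two Sources to a Chain of Common Centers: Sharp Asymptotics and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In Koyuncu's common-center quantization problem with two sources, a package travels from $X_1$ to $X_2$ through one of $n$ centers in $\mathbb R^d$ and pays the $r$th power of the length of each hop. The average cost stays above a positive floor. We determine how far it can be lowered when a package may stop at up to $h$ of the centers. For $r\ge d/(d-1)$, which includes squared errors in every dimension $d\geq 2$, we find an asymptotic formula for the optimal cost that holds uniformly in $h$. For unrestricted $h$ we also find the optimal point density. In the plane, the squared-error cost is asymptotic to
$$\frac{\mathrm E\|X_1-X_2\|^2}{h+1}+K\,\|f_{X_1}+f_{X_2}\|_{1/2}\,\frac{(\log n)^2}{n},$$
where $K\in[0.0625,\,0.103]$ is a universal constant. For $1<r<d/(d-1)$ and unrestricted $h$, the cost is asymptotic to a constant times $n^{1-r}$, and the optimal centers concentrate on curves.

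## 1 Introduction

### 1.1 Quantization to a Common Center

Koyuncu [1] studies the reproduction of several random vectors by a single center from a codebook $U\subset\mathbb R^d$ of size $n$. For two equally weighted sources, the average distortion is
$$\mathrm E\min_{u\in U}\bigl\{\|X_1-u\|^r+\|u-X_2\|^r\bigr\}.\tag{1}$$
One interpretation given in [1] is facility location, with $X_1$ and $X_2$ the origin and destination of a package that passes through $u$. For $r=2$, Theorem 1 of [1] shows that the minimum of (1) is
$$\tfrac12\mathrm E\|X_1-X_2\|^2+2\kappa_{d,2}\,\|f_Z\|_{\frac d{d+2}}\,n^{-2/d}+o(n^{-2/d}).\tag{2}$$
Here $f_Z$ is the density of $Z=(X_1+X_2)/2$, $\|g\|_p=(\int |g|^p)^{1/p}$, and $\kappa_{d,r}$ is Zador's constant [2, 3].

For every $r>1$, the cost (1) is at least $2^{1-r}\mathrm E\|X_1-X_2\|^r$, however many centers are available. This floor arises because each package uses only one center. We ask how much better one can do with the same number of centers if a package may use several.

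### 1.2 Problem Statement

Let $d\ge2$ and $r>1$. Suppose that $(X_1,X_2)$ has a joint density with bounded support. After scaling, we assume that $X_1,X_2\in Q=[0,1]^d$. We write $f=f_{X_1}+f_{X_2}$ for the sum of the marginal densities.

A *route* from $x$ to $y$ via $U$ is a sequence $x=q_0,q_1,\dots,q_k,q_{k+1}=y$ with $k\ge0$ *stops* $q_1,\dots,q_k\in U$. Its *cost* is $\sum_j\|q_{j+1}-q_j\|^r$, and its *length* is $\sum_j\|q_{j+1}-q_j\|$. For $h\in\{1,2,\dots,\infty\}$, let $\delta_h(U)$ be the expected cost of the cheapest route from $X_1$ to $X_2$ with at most $h$ stops. We wish to find
$$\Delta(n,h)=\inf_{|U|\le n}\delta_h(U).$$
The case $h=1$ is (1), except that direct shipment is also allowed. Our results are the same if it is forbidden, since all our constructions use at least one stop. Projection onto $Q$ lengthens no hop, so we take $U\subset Q$.

Put $r_*=\frac d{d-1}$, $p=\frac d{d+r}$, and
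$$\psi(n)=\begin{cases}n^{1-r},& r<r_*,\\ n^{-r/d}(\log n)^r,& r=r_*,\\ n^{-r/d},& r>r_*.\end{cases}$$
For $r\ge r_*$, Theorem 1 states that, uniformly in $h$,
$$\Delta(n,h)=(1+o(1))\left(\frac{\mathrm E\|X_1-X_2\|^r}{(h+1)^{r-1}}+K_{d,r}\,\|f\|_p\,\psi(n)\right),\tag{3}$$
where $K_{d,r}$ depends only on $d$ and $r$. Thus the second term is the exact limit of what further stops can achieve.

For $r<r_*$, Theorem 2 states that $\Delta(n,\infty)/\psi(n)$ also converges. The limit is then the $r$th power of the value of a network design problem.

### 1.3 Application Scenarios and Earlier Work

Besides transshipment, $\delta_h(U)$ models the transmit energy of a wireless network with relays at $U$, path-loss exponent $r$, and a delay limit of $h+1$ hops. Brazil, Ras and Thomas [4] study relay placement for $r=d=2$ with finitely many sources and one sink. They obtain structural properties and an algorithm for a fixed topology.

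The problem is related to Gilbert networks [5], also known as branched transport [6, 7]. There, an edge of length $\ell$ carrying traffic $\theta$ costs $\theta^\alpha\ell$, and a diffuse source can be served at finite cost only if $\alpha>1-1/d$. With $\alpha=1/r$, this condition reads $r<r_*$. Wolansky [8] obtained optimal networks as limits of point allocation problems; see also [9] for prescribed origin–destination pairs. Lemma 5 below is a version of that connection, and Theorem 2 extends it to densities. Our main result (3) concerns the complementary range, where the limiting network would have infinite cost.

Aldous [10] found the order of magnitude of the Gilbert cost for many cities in the plane, with a transition at $\alpha=1/2$. At the transition, his bounds differ by a logarithm. Our upper bound borrows his combination of local hierarchical networks and long straight links. Pegon and Petrache [11] prove a Zador theorem for approximation in the branched transport distance when $\alpha>1-1/d$. Neither work limits the number of intermediate nodes or stops. We know of no earlier sharp asymptotics for $\Delta(n,h)$ with diffuse sources and growing $h$.

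Several of our tools come from elsewhere. The path metric of Section 2 appears in Euclidean first-passage percolation [12], and dyadic trees are standard in branched transport [6]. Letting routes end on the boundary of a cube follows the boundary functional method [13]. Lemma 3 combines the decomposition of concave costs used by Goel and Estrin [14] with a tube-volume estimate familiar from the average distance problem [15].

### 1.4 Organization of the Paper

Section 2 collects facts about routes. Section 3 proves (3), and Section 4 treats $r<r_*$. Section 5 evaluates $K_{d,r}$ approximately in the plane and asymptotically in high dimensions. Section 6 concludes.

## 2 Preliminaries

Constants $C$ and $O(\cdot)$ depend only on $d$ and $r$, unless a subscript indicates otherwise. Logarithms are natural, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$. Zador's theorem [2, 3] states that
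$$\zeta(n):=\inf_{|U|\le n}\int_Q\operatorname{dist}(x,U)^r\,dx\sim\kappa_{d,r}\,n^{-r/d},\qquad 0<\kappa_{d,r}<\infty.\tag{4}$$

By convexity, a polygonal path with at most $j$ segments between points at distance $\ell$ costs at least $j^{1-r}\ell^r$. Equality is achieved by *subdividing* the straight segment into $j$ equal hops.

Now consider a graph with $k$ straight edges, in which edge $e$ has length $|e|$ and carries traffic $\theta_e>0$. Let $\Gamma=\sum_e\theta_e^{1/r}|e|$, and subdivide $e$ into $n_e=\lceil n\theta_e^{1/r}|e|/\Gamma\rceil$ hops. This uses at most $n+2k$ centers, and the total cost is
$$\sum_e\theta_e|e|^rn_e^{1-r}\le\Gamma^rn^{1-r}.\tag{5}$$

Let $\rho_U(x,y)$ be the $r$th root of the least cost of a route from $x$ to $y$ via $U$, with no limit on stops. For a closed set $A$, let $\rho_U(x,A)=\min_{y\in A}\rho_U(x,y)$.

**Lemma 1.** *(a) The function $\rho_U$ satisfies the triangle inequality on $\mathbb R^d$.*

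*(b) Let $j\geq1$. By skipping stops, a route of cost $c$ and length $\ell$ can be turned into a route with at most $j$ hops and cost at most $(c^{1/r}+\ell j^{1/r-1})^r$.*

*Proof.* (a) Concatenate a route from $x$ to $y$ with a route from $y$ to $z$, and skip $y$. If the original hop lengths are $a_1,\dots,a_k$ and $b_1,\dots,b_l$, the new ones are at most $a_1,\dots,a_{k-1},a_k+b_1,b_2,\dots,b_l$. Apply Minkowski's inequality.

(b) For $i=0,\dots,j$, keep the first vertex at arclength at least $i\ell/j$. Each new hop has length at most $\ell/j$ plus the length of the last original hop that it replaces. These original hops are distinct, so Minkowski's inequality gives the claim. ∎

Let $\psi_k$ denote $\psi$ with $d$ replaced by $k$, where $\psi_1(n)=n^{1-r}$.

**Lemma 2.** *Let $1\le k\le d$. For all large $n$, there are at most $n$ centers in $[0,1]^k$, including the origin, via which every point of $[0,1]^k$ has a route to the origin of cost at most $C\psi_k(n)$ and length at most $C$.*

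*Proof.* Use nested dyadic partitions, and let $x^{(j)}$ be the lower corner of the cube of side $2^{-j}$ containing $x$. Route $x$ through $x^{(J)},\dots,x^{(0)}=0$. Subdivide each of the $2^{jk}$ segments $[x^{(j)},x^{(j-1)}]$ into $\lceil2^{(J-j)(1+k/r)}\rceil$ hops. Set
$$\beta_k=1-k(1-1/r),\qquad \sigma_J=\sum_{i=0}^J2^{i\beta_k}.$$
There are at most $C2^{Jk}\sigma_J$ centers. Every route has cost at most $C2^{-Jr}\sigma_J$ and length at most $C$. The sum $\sigma_J$ has order $2^{J\beta_k}$, $J$, or $1$ according as $\beta_k$ is positive, zero, or negative. Taking the largest $J$ with $C2^{Jk}\sigma_J\le n$ gives the three cases of $\psi_k$. ∎

## 3 Squared Errors and Other Large Powers

In this section $r\ge r_*$, so that $\psi_1(n)$ and $\psi_{d-1}(n)$ are $o(\psi(n))$. We first study the cost of leaving the unit cube. Define
$$\phi(n)=\inf_{|U|\le n}\int_Q\rho_U(x,\partial Q)^r\,dx,\qquad K=K_{d,r}=\liminf_{n\to\infty}\frac{\phi(n)}{\psi(n)}.$$
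Lemma 2 shows that $K<\infty$.

### 3.1 A Lower Bound for the Unit Cube

**Lemma 3.** *If $r>r_*$, then $K\ge\kappa_{d,r}$. If $r=r_*$, then*
$$K^{1/r}\ge\frac{d-1}{d^2}\Bigl(\frac d{\omega_{d-1}}\Bigr)^{1/d}.$$

*Proof.* The first hop shows that $\rho_U(x,\partial Q)\ge\operatorname{dist}(x,U\cup\partial Q)$. A grid of at most $\epsilon n$ points on $\partial Q$ comes within $O_\epsilon(n^{-1/(d-1)})$ of every boundary point. Hence
$$\phi(n)^{1/r}\ge \zeta(\lfloor(1+\epsilon)n\rfloor)^{1/r}-o(n^{-1/d}),$$
and (4) gives the first claim.

Now let $r=r_*$, so that $1/r=1-1/d$, and fix $U$ with $|U|\le n$. A route can be ended when it first meets $\partial Q$, so we may assume that $U$ lies in the interior of $Q$.

For each $u\in U$, fix the first hop of a cheapest route to $\partial Q$, and let $\ell_u$ be its length. These hops form a forest rooted on $\partial Q$, because $\rho_U(\cdot,\partial Q)$ strictly decreases along them. Each $x\in Q$ has a cheapest route, chosen measurably, that makes one hop of length $a(x)$ and then follows the forest. Let $\theta_u$ be the volume of the set of points whose routes visit $u$. The total cost is
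$$D=\int_Qa(x)^r\,dx+\sum_u\theta_u\ell_u^r.$$

For $0<t\le1$, let $T_t$ be the union of $\partial Q$ and the hops with $\theta_u\ge t$. Let $L_t=\sum_{\theta_u\ge t}\ell_u$. Traffic does not decrease towards the roots, so $T_t$ can be built from $\partial Q$ by adding hops that each have an endpoint in the set already built.

The $s$-neighborhood of such a hop has volume $\omega_{d-1}s^{d-1}\ell_u+\omega_ds^d$. It contains a ball of radius $s$ that is already covered. Therefore
$$\operatorname{vol}\{x\in Q:\operatorname{dist}(x,T_t)\le s\}\le 2d\,s+\omega_{d-1}s^{d-1}L_t.$$
Integrating the volume of the complement over $0\le s\le s_t:=(td/\omega_{d-1})^{1/d}$ gives
$$\int_Q\operatorname{dist}(x,T_t)\,dx\ge s_t-d\,s_t^2-tL_t.$$

Following each route until it reaches $T_t$ bounds the same integral from above by $\int_Qa+\sum_{\theta_u<t}\theta_u\ell_u$. Thus
$$\int_Qa+\sum_u\min(\theta_u,t)\,\ell_u\ge s_t-d\,s_t^2.\tag{6}$$

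We combine these inequalities using the identity
$$\theta^{1/r}=\frac{d-1}{d^2}\int_0^\infty\min(\theta,t)\,t^{-1-1/d}\,dt.$$
Multiply (6) by $\frac{d-1}{d^2}t^{-1-1/d}$ and integrate over $[(\log n)/n,1]$. We obtain
$$\Bigl(\frac n{\log n}\Bigr)^{1/d}\int_Qa+\sum_u\theta_u^{1/r}\ell_u\ge\frac{d-1}{d^2}\Bigl(\frac d{\omega_{d-1}}\Bigr)^{1/d}\log\frac n{\log n}-C.$$
By Hölder's inequality, the left side is at most $(1+o(1))n^{1/d}D^{1/r}$. This proves the second claim. ∎

### 3.2 A Matching Construction

The definition of $K$ only supplies good codebooks along a subsequence, and their routes may be long and may end anywhere on $\partial Q$. The next lemma removes these three defects. The bound on lengths will let us control the number of stops.

**Lemma 4.** *For every $\epsilon>0$ there is $\Lambda<\infty$ with the following property. For all large $n$, there are at most $n$ centers and a measurable choice of routes from the points of $Q$ to the origin, each of length at most $\Lambda$, with average cost at most $(K+\epsilon)\psi(n)$.*

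*Proof.* By a *tree* we mean a finite rooted tree with nodes located in $Q$, together with a measurable assignment of a first node to each $x\in Q$. Distinct nodes may share a location. The route of $x$ hops to its first node and then follows the tree to the root. The *size* of a tree is its number of nodes, and its *cost* is the average cost of its routes. Fix a small $\eta>0$.

*Step 1: a seed.* We claim that there are arbitrarily large $N$ such that every $z\in Q$ is the root of a tree of size at most $N$ and cost at most
$$g=(K+\eta)\psi(N).$$

Take $n$ along a subsequence that realizes $K$, and take a nearly optimal $U$ for $\phi(n)$. Fix $\eta'>0$. Using at most $\eta'n$ further centers, place the codebook of Lemma 2 on every face of $Q$, and subdivide the segment $[0,z]$. Call the enlarged codebook $V$.

Any two faces meet each other or a common third face. Lemma 1(a) therefore gives $\rho_V(y,z)^r=o(\psi(n))$, uniformly in $y\in\partial Q$ and $z\in Q$. Consequently,
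$$\rho_V(x,z)\le\rho_U(x,\partial Q)+o(\psi(n)^{1/r}).$$
The tree of cheapest routes to $z$ thus has cost at most $(K+o(1))\psi(n)$. The claim follows with $N=\lceil(1+\eta')n\rceil$ and $\eta'$ small. Routes in a seed tree have length at most $N\sqrt d$.

*Step 2: refinement.* Suppose that a tree rooted at the origin has size $\nu$ and cost $c$. Let $S$ and $M$ be positive integers, and split $Q$ into $S^d$ equal cubes.

In each cube, choose a point $z$ whose route costs no more than the average over that cube. Attach $z$ to the tree as a leaf, using its first hop as the edge. Subdivide every edge of the enlarged tree into $M$ hops. Finally, route the points of each cube to its point $z$ through a scaled seed tree. The new tree satisfies
$$\text{size}\le S^d(N+M)+M\nu,\qquad\text{cost}\le S^{-r}g+M^{1-r}c.$$
The maximal route length increases by at most $N\sqrt d/S$.

*Step 3: iteration.* Fix an integer $R\ge1/\eta$. For each integer $s\in[R,R^2]$, start from the tree consisting of the origin alone. Apply Step 2 successively with $S=S_k=sR^k$, for $k=1,2,\dots$. All route lengths stay below $\Lambda=(N+1)\sqrt d$.

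Write the size and cost after $k\geq0$ steps as $S_k^d\nu_k$ and $S_k^{-r}\gamma_k$. Then
$$\nu_k\le N+M+MR^{-d}\nu_{k-1},\qquad\gamma_k\le g+R^rM^{1-r}\gamma_{k-1}.\tag{7}$$

Suppose that $r>r_*$, so that $r<d(r-1)$. Take $M=\lfloor\eta R^d\rfloor$, with $R$ so large that $R^rM^{1-r}\le\eta$. Then take $N\ge M/\eta$ from Step 1. Both multipliers in (7) are at most $\eta$. For large $k$, the size is therefore at most $n_{k,s}:=(1+C\eta)NS_k^d$, and the cost is at most
$$(1+C\eta)\,gS_k^{-r}\le(K+O(\eta))\,\psi(n_{k,s}).$$

Suppose that $r=r_*$. Take $N$ from Step 1, and set $R=\lfloor(\eta N)^{1/d}\rfloor$ and $M=R^d$. We choose $N$ so large that $R\ge1/\eta$ and $\log N\le(1+\eta)\log M$. Both multipliers in (7) now equal one. For large $k$, the size is at most $n_{k,s}:=(1+2\eta)kNS_k^d$. Since $1+r/d=r$, the cost is at most
$$(1+\eta)\,kgS_k^{-r}=(1+\eta)(K+\eta)\,(kNS_k^d)^{-r/d}\,(k\log N)^r.$$
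Moreover, $k\log N\le(1+\eta)\log R^{dk}\le(1+\eta)\log n_{k,s}$. The cost is again at most $(K+O(\eta))\psi(n_{k,s})$.

In either case, order the pairs $(k,s)$ lexicographically. For large $k$, consecutive values of $n_{k,s}$ have ratio between $1$ and $(1+\eta)^d$. Every large $n$ therefore satisfies $n_{k,s}\le n\le(1+\eta)^dn_{k,s}$ for some pair. Taking $\eta$ small completes the proof. ∎

Since the origin lies on $\partial Q$, Lemma 4 also shows that $\phi(n)\sim K\psi(n)$.

### 3.3 General Densities

To prove (3) uniformly, it suffices to prove it along an arbitrary sequence $h=h_n$. Fix a small $\epsilon>0$ and a power of two $m$. Split $Q$ into $m^d$ equal cells $Q_i$, and let $\Sigma$ be the union of their boundaries.

Let $\mu_i=\int_{Q_i}f$, and let $f_m$ equal $m^d\mu_i$ on $Q_i$. Then $f_m\to f$ in $L^1$. Since $p<1$, also $f_m^p\to f^p$ in $L^1$. Note that
$$(\mu_im^{-r})^p=\int_{Q_i}f_m^p.\tag{8}$$
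We always take limits in the order $n\to\infty$, $m\to\infty$, $\epsilon\to0$.

**Lower bound.** Let $|U|\le n$. Consider a route with at most $h$ stops between interior points $x,y$ of different cells. Cut its polygonal path at the first and last points on $\Sigma$. Cutting a segment does not increase its cost, and the middle part has at most $h+1$ segments. The route therefore costs at least
$$\rho_U(x,\Sigma)^r+\rho_U(y,\Sigma)^r+(h+1)^{1-r}\bigl(\|x-y\|-2\sqrt d/m\bigr)_+^r.$$
The last expression vanishes when $x$ and $y$ lie in the same cell. Hence
$$\delta_h(U)\ge\frac{\mathrm E\bigl(\|X_1-X_2\|-2\sqrt d/m\bigr)_+^r}{(h+1)^{r-1}}+\int\rho_U(x,\Sigma)^r\tilde f_m(x)\,dx.\tag{9}$$
Here $\tilde f_m$ is the sum of the marginal densities of the joint law restricted to pairs in different cells. Since $X_1\ne X_2$ almost surely, $\tilde f_m\to f$ in $L^1$.

Enlarge $U$ to $V$ by adding the codebook of Lemma 2 with at most $\epsilon n$ centers. Then $\rho_V(x,\Sigma)^r\le C_\epsilon\psi(n)$ throughout $Q$. Let
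$$n_i=|V\cap\operatorname{int}Q_i|+\lceil\epsilon nm^{-d}\rceil.$$
In the integral in (9), replace $U$ by $V$ and then $\tilde f_m$ by $f_m$. Rescaling each cell shows that the integral is at least
$$\sum_i\mu_im^{-r}\phi(n_i)-C_\epsilon\|f_m-\tilde f_m\|_1\,\psi(n).\tag{10}$$

The ratios $n_i/n$ are bounded away from zero and infinity, so $\phi(n_i)\ge(K-o(1))(n_i/n)^{-r/d}\psi(n)$. For any union $A$ of cells, Hölder's inequality and (8) give
$$\sum_{Q_i\subset A}\mu_im^{-r}\Bigl(\frac{n_i}n\Bigr)^{-r/d}\ge\Bigl(\int_Af_m^p\Bigr)^{1/p}\Bigl(\sum_{Q_i\subset A}\frac{n_i}n\Bigr)^{-r/d}.\tag{11}$$
For $A=Q$, the last sum is at most $1+2\epsilon+o(1)$. Taking limits in (9)–(11) gives the lower bound in (3).

**Upper bound.** Passing to subsequences, we may assume that $h$ is a finite constant or tends to infinity. In the first case, a fine grid approximates the $h$ equally spaced stops of every package, and (3) follows.

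In the second case, recall that $n^{1-r}=o(\psi(n))$. We can therefore decrease $h$ so that $h\to\infty$ and $h=o(n)$, while changing the right side of (3) by only $o(\psi(n))$.

In each cell, place a scaled copy of the codebook of Lemma 2 with $\lfloor\epsilon nm^{-d}\rfloor$ centers. If $\mu_i>0$, also place a scaled copy of the codebook of Lemma 4 with $\lfloor(1-2\epsilon)n\mu_i^p/\sum_j\mu_j^p\rfloor$ centers.

Let $b(x)$ be the cost of the cheaper of the resulting routes from $x$ to the lower corner of its cell. This route has length at most $C_\epsilon/m$. The first codebook ensures that $b(x)\le C_\epsilon\psi(n)$ for large $n$, with $C_\epsilon$ independent of $m$. Using the second codebook and (8) to bound $\int bf_m$, we find
$$\int bf\le\Bigl[(K+\epsilon)(1-2\epsilon)^{-r/d}\|f_m\|_p+C_\epsilon\|f-f_m\|_1+o(1)\Bigr]\psi(n).\tag{12}$$

By Lemma 1(b), the route from $x$ can be reduced to at most $\lfloor\epsilon h\rfloor$ hops, after which it costs at most $(1+\epsilon)b(x)+C_\epsilon m^{-r}h^{1-r}$.

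Join every pair of lower corners by a segment subdivided into $\lfloor(1-2\epsilon)h\rfloor$ hops. This takes at most $m^{2d}h=o(n)$ further centers, so the total is at most $n$.

A package now travels to the corner of its own cell, along one segment, and then to its destination by a reversed local route. It makes at most $h$ hops. Thus
$$\Delta(n,h)\le\frac{\mathrm E\bigl(\|X_1-X_2\|+2\sqrt d/m\bigr)^r}{\lfloor(1-2\epsilon)h\rfloor^{r-1}}+C_\epsilon m^{-r}h^{1-r}+(1+\epsilon)\int bf.\tag{13}$$
Taking limits in (12) and (13) gives the upper bound in (3).

Call a sequence $U_n$ *asymptotically optimal* if $|U_n|\le n$ and $\delta_\infty(U_n)\sim\Delta(n,\infty)$. Let $\lambda_n$ be the measure that puts mass $1/n$ at each point of $U_n$. We can now state the main result.

**Theorem 1.** *Let $r\ge d/(d-1)$. Then $0<K_{d,r}<\infty$, and, as $n\to\infty$,*
$$\Delta(n,h)=(1+o(1))\left(\frac{\mathrm E\|X_1-X_2\|^r}{(h+1)^{r-1}}+K_{d,r}\,\|f_{X_1}+f_{X_2}\|_{\frac d{d+r}}\,\psi(n)\right)$$
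*uniformly in $h\in\{1,2,\dots,\infty\}$. For every asymptotically optimal sequence, $\lambda_n$ converges weakly to the probability measure with density proportional to $(f_{X_1}+f_{X_2})^{d/(d+r)}$.*

*Proof.* Only the last assertion remains. Let $A$ be a dyadic cube, and put $w=\int_Af^p/\int_Qf^p$. Suppose that $\lambda_n(\operatorname{int}A)\to v$ along a subsequence.

Apply (9) and (10) with $h=\infty$, and apply (11) separately to the cells inside and outside $A$. Asymptotic optimality gives, for every $\epsilon>0$,
$$1\ge w^{1/p}(v+2\epsilon)^{-r/d}+(1-w)^{1/p}(1-v+2\epsilon)^{-r/d}.$$
Letting $\epsilon\to0$, the equality case of Hölder's inequality forces $v=w$. This holds for every dyadic cube, and $\lambda_n(Q)\le1$. Weak convergence follows. ∎

For squared errors, the floor $\mathrm E\|X_1-X_2\|^2/(h+1)$ is thus asymptotically attainable if and only if $h=o(n/\log^2n)$ in the plane, and if and only if $h=o(n^{2/d})$ for $d\ge3$. The optimal point density for unrestricted $h$ is determined by the endpoints, whereas the one behind (2) is determined by the midpoint.

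**Example 1.** Locally regular codebooks, such as the hexagonal ones that attain (2) in the plane, are far from optimal here. Suppose that distinct centers are at least $s=cn^{-1/d}$ apart. A hop of length $t$ between centers costs at least $s^{r-1}t$. The first and last hops cost at least $s^{r-1}(t-s)$. Hence
$$\delta_\infty(U)\ge s^{r-1}\bigl(\mathrm E\|X_1-X_2\|-2s\bigr).$$
For $r=d=2$, this has order $n^{-1/2}$, compared with the optimal order $n^{-1}\log^2n$. ∎

**Example 2.** For fixed $h$, Theorem 1 identifies only the floor, so it does not contain the second term of (2). Nevertheless, for $r=2$, no choice of $h$ improves the order of that term.

It suffices to consider finite $h$, since $\Delta(n,h)=\Delta(n,\infty)$ for $h\ge n$. Pad a route at its end with zero hops, so that it has hop vectors $w_0,\dots,w_h$. With $v=(X_2-X_1)/(h+1)$, its cost is
$$\frac{\|X_1-X_2\|^2}{h+1}+\sum_j\|w_j-v\|^2.$$
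The sum is at least $\operatorname{dist}(X_1+v,U)^2$ if the route has a stop, and at least $\|X_1-X_2\|^2/2$ otherwise.

Choose $B$ so that, with probability at least $1/2$, the joint density at $(X_1,X_2)$ is at most $B$ and $\|X_1-X_2\|\ge1/B$. The part of this event on which $\operatorname{dist}(X_1+v,U)\le s$ has probability at most $2^dB\,n\omega_ds^d$. Choosing $s$ to make this equal to $1/4$ gives
$$\Delta(n,h)\ge\frac{\mathrm E\|X_1-X_2\|^2}{h+1}+c\,n^{-2/d},$$
where $c>0$ depends on the source but not on $n$ or $h$. ∎

## 4 Small Powers of Errors

We now let $1<r<r_*$. First consider a law $\pi$ supported on finitely many origin–destination pairs. Its Gilbert cost is
$$G(\pi)=\inf\sum_e\theta_e^{1/r}|e|.$$
The infimum is over finite graphs with straight edges, together with a simple path for each pair. The traffic $\theta_e$ is the total probability of the pairs whose paths use $e$. We write $\delta^\pi(U)$ for $\delta_\infty(U)$ under the law $\pi$.

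**Lemma 5.** *If $\pi$ is supported on $k$ pairs, then every codebook $V$ satisfies*
$$\delta^\pi(V)\ge G(\pi)^r\,(|V|+2k+k^2)^{1-r}.$$
*Moreover, $n^{r-1}\inf_{|U|\le n}\delta^\pi(U)\to G(\pi)^r$.*

*Proof.* Add the endpoints of all pairs to $V$. In the complete graph on the enlarged set, with weights $\|u-v\|^r$, break ties between cheapest paths by a sufficiently small generic perturbation. Two selected paths that share two vertices then share the subpath between them.

Insert the $k$ selected paths one at a time, traversing each from its origin. A new edge ends either at a new vertex or at the first vertex that the current path shares with some earlier path. The union therefore has at most $|V|+2k+k^2$ edges. Hölder's inequality gives
$$G(\pi)\le\Bigl(\sum_e\theta_e|e|^r\Bigr)^{1/r}(|V|+2k+k^2)^{1-1/r}.$$
This proves the lower bound. The matching upper bound follows by applying (5) to a nearly optimal graph. ∎

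Return to a source with a joint density. Let $\pi_j$ be the law of the dyadic corners $(X_1^{(j)},X_2^{(j)})$, in the notation of Lemma 2. Put $\epsilon_j=2^{-j\beta_d}$ for $j\ge1$. Since $\beta_d>0$, we have $\epsilon_j\to0$.

In each dyadic cube of side $2^{-j}$, place the codebook of Lemma 2 with $\lfloor\epsilon_jn2^{-jd}\rfloor$ centers. Let $W$ be the union. Then $|W|\le\epsilon_jn$, and for large $n$,
$$\rho_W(x,x^{(j)})\le C2^{-j}(\epsilon_jn2^{-jd})^{1/r-1}=C\epsilon_j^{1/r}n^{1/r-1}.$$
By Lemma 1(a) and Minkowski's inequality, every $U$ satisfies
$$\bigl|\delta_\infty(U\cup W)^{1/r}-\delta^{\pi_j}(U\cup W)^{1/r}\bigr|\le C\epsilon_j^{1/r}n^{1/r-1}.\tag{14}$$
This comparison leads to the following theorem.

**Theorem 2.** *Let $1<r<d/(d-1)$. The limit $G=\lim_jG(\pi_j)$ exists in $(0,\infty)$, and*
$$\Delta(n,\infty)\sim G^rn^{1-r}.$$
*For every asymptotically optimal sequence, each weak limit point of $\lambda_n$ is a probability measure carried by countably many curves of finite length. If $h=o(n)$, then $\Delta(n,h)\sim(h+1)^{1-r}\mathrm E\|X_1-X_2\|^r$.*

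*Proof.* Let $D_n=n^{1-1/r}\Delta(n,\infty)^{1/r}$. Lemma 5 and (14) give
$$(1+\epsilon_j)^{1/r-1}G(\pi_j)-C\epsilon_j^{1/r}\le\liminf_n D_n\le\limsup_n D_n\le(1-\epsilon_j)^{1/r-1}G(\pi_j)+C\epsilon_j^{1/r}.$$
In particular, the numbers $G(\pi_j)$ are bounded. The two outer expressions therefore differ by $o(1)$ as $j\to\infty$, so $D_n$ and $G(\pi_j)$ converge to a common finite limit $G$. A cheapest route needs at most $n$ stops, whence $G^r\ge\mathrm E\|X_1-X_2\|^r>0$.

Let $U_n$ be asymptotically optimal, and suppose that $\lambda_n\to\lambda$ along a subsequence. Fix $j$. For each pair in the support of $\pi_j$, take a cheapest route via $U_n\cup W$. By (14), the average cost of these routes is at most
$$\bigl(G+C\epsilon_j^{1/r}+o(1)\bigr)^rn^{1-r}.$$
Apply Lemma 5 to the set of centers on these routes, and recall that $|W|\le\epsilon_jn$. For large $n$, the routes must visit at least $(1-\eta_j)n$ points of $U_n$, where $\eta_j\to0$ as $j\to\infty$.

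Each route has at most $2n+1$ hops. Its cost is at most a constant times $n^{1-r}$, the constant depending on the source and on $j$. By Hölder's inequality, its length is bounded independently of $n$.

By the Arzelà–Ascoli theorem, these finitely many paths converge along a further subsequence to curves of finite length. Every closed neighborhood of their union has $\lambda$-measure at least $1-\eta_j$, and hence so does the union itself. Taking the union over $j$ proves the second assertion.

For the last assertion, the lower bound follows from convexity. For the upper bound, use a fine grid if $h$ is constant. If $h\to\infty$, repeat the construction leading to (13) with the codebooks of Lemma 2 alone. Then $b(x)=O_{\epsilon,m}(n^{1-r})=o(h^{1-r})$, and (13) gives the claim. ∎

## 5 Numerical Values of the Constant

### 5.1 Squared Errors in the Plane

For $r=d=2$, Lemma 3 gives $K_{2,2}\ge1/16$. We obtain an upper bound from an explicit network.

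Split $Q$ into four $1\times\frac14$ rectangles of level zero. A rectangle of level $j$ has length $\ell=8^{-j}$ and width $\ell/4$. It drains along its long axis to its *outlet*, the midpoint of one short side. The outlets of level zero lie on $\partial Q$.

The axis divides a rectangle into two strips. Cut each strip into $32$ rectangles of level $j+1$, perpendicular to the axis and with their outlets on it.

After the $i$th of the $32$ junctions, the axis carries traffic $(i/32)\ell^2/4$. It does so over a length $\ell/32$ if $i<32$, and over a length $\ell/64$ if $i=32$. Its contribution to $\Gamma=\sum_e\sqrt{\theta_e}\,|e|$ is
$$\frac{\ell^2}2\cdot\frac1{32}\Bigl(\sum_{i=1}^{31}\sqrt{\frac i{32}}+\frac12\Bigr)\le\frac{\ell^2}2\int_0^1\sqrt t\,dt=\frac43\cdot\frac{\ell^2}4,$$
by the trapezoid inequality for concave functions. Since the rectangle has area $\ell^2/4$, each level contributes at most $4/3$ in total.

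Let $J$ be the largest integer with $64^J\le n/\log n$. Keep the axes of levels below $J$, and let each point hop directly to the outlet of its level-$J$ rectangle. These first hops cost $O(n^{-1}\log n)$. The network has $o(n)$ edges and satisfies $\Gamma\le4J/3$. Applying (5), we conclude that
$$0.0625=\frac1{16}\le K_{2,2}\le\Bigl(\frac2{9\log2}\Bigr)^2<0.103.$$
For example, if $X_1$ and $X_2$ are independent and uniform on the unit square, then
$$\Delta(n,h)\sim\frac1{3(h+1)}+2K_{2,2}\,\frac{(\log n)^2}n.$$

### 5.2 High Dimensions

Fix $r>1$, and let $d$ be so large that $r>r_*$. Let $V$ be the union of nearly optimal codebooks for $\zeta(n)$ and $\phi(n)$. Send $x$ to its nearest center $u(x)$ in the first codebook. By Lemma 1(a),
$$\rho_V(u(x),\partial Q)\le\|u(x)-x\|+\rho_V(x,\partial Q).$$
Take the forest of cheapest routes from $V$ to $\partial Q$, and subdivide each edge into $d$ hops. This gives
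$$\phi(2dn)\le \zeta(n)+d^{1-r}\bigl(\zeta(n)^{1/r}+\phi(n)^{1/r}\bigr)^r.$$
Multiply by $n^{r/d}$, let $n\to\infty$, and use $\kappa_{d,r}\le K_{d,r}$. We find
$$\bigl((2d)^{-r/d}-2^rd^{1-r}\bigr)K_{d,r}\le\kappa_{d,r}\le K_{d,r}.$$
Hence $K_{d,r}/\kappa_{d,r}\to1$ as $d\to\infty$. In high dimensions and with unrestricted stops, almost all of the optimal cost is paid on the first and last hops.

## 6 Conclusion

We have determined how far the cost of common-center quantization of two sources can be reduced by using several centers in succession. With unrestricted stops, the optimal cost has a sharp asymptotic form for every $r>1$ and $d\ge2$, with a transition at $r=d/(d-1)$. At and above the transition, it depends on the source only through the sum of the marginal densities, and a single formula covers every limit on the number of stops. Below the transition, the optimal centers concentrate on curves.

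We have not determined the exact value of $K_{2,2}$. Nor have we found the sharp constant for $r<d/(d-1)$ when $h/n$ tends to a limit in $(0,1)$.
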